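\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{defi}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Pf}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\wl}{\underline{\omega}}
\newcommand{\wu}{\overline{\omega}}
\DeclareMathOperator{\Real}{Re}

\begin{document}

\title{A Sign Argument for the Sensor Feedback Limitation in an
Undamped Two-Machine Power System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the sensor feedback limitation of Bj\"ork,
Obradovi\'c, Harnefors, and Johansson. The setting is theirs: a
linearized, undamped system of two machines with equal inertia, under
rational feedback from the phase angle of a control bus away from the
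electrical midpoint. Load disturbances at the two machines can both be
attenuated only in the band between two transfer function zeros, and
attenuation there forces amplification elsewhere. The original proof
passes through a filtering problem and a Bode integral. Here both are
replaced by a sign test at a single frequency. The test gives more than
the original statement: every nonzero controller amplifies one of the
disturbances at all but finitely many frequencies outside the band.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{nter-area} oscillations restrict the power that can be
sent over long transmission corridors \cite{kundur}. Damping them with a
local measurement is attractive because no communication is needed.
However, studies of the Pacific HVDC Intertie indicated that local
frequency feedback can worsen the response to some disturbances
\cite{trudnowski}.

In \cite{bjork}, this behavior is traced to a limitation that holds for
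any control design. The main result, Propositions~4 and~5 of that paper,
concerns an undamped two-machine model and has two parts. First,
disturbances at both machines can be attenuated only inside a frequency
band fixed by the network. Second, attenuation over an interval in this
band forces amplification outside the interval. To prove the first part,
the controller is split into a filter, a decoupling term, and a feedback
law, and the signs of two filtering sensitivities are compared. To prove
the second, closed-loop stability is assumed, relative degrees are
counted, and a Bode integral for the general control configuration is
taken from \cite{freudenberg}. For background on such integrals see
\cite{bode,seron}.

Bode integrals can be evaluated without residues, as is done in
\cite{wu} for control and in \cite{wan} for filtering. That route still
requires factoring the sensitivity and accounting for its poles and
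zeros. Limitations that hold frequency by frequency have been found in
related power system problems. In \cite{feng}, the triangle inequality
gives a trade-off between two disturbance sources seen through one power
measurement. In \cite[Theorem~1]{wang}, an expansion of $|1+w|^2$ shows
that one actuator cannot improve two nodal responses to a forced
oscillation when its normalized effects on them have opposite phase.

The contribution of this note is a proof of both parts of the result of
\cite{bjork} in one step, with no filter, no integral constraint, and no
stability assumption. The ingredients are known. The sign pattern of the
zeros comes from the proof of \cite[Proposition~2]{bjork}, and the
expansion of $|1+w|^2$ is the elementary one also used in \cite{wang}.
The observation added here is that the signs can be compared directly in
the closed loop, and that keeping the term $|w|^2$ turns absence of
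attenuation into strict amplification. The water-bed argument is then
unnecessary. The proof also locates the amplification: it occurs below
the band and, whenever the band is bounded, above it as well.

Section~\ref{sec:model} derives the transfer functions.
Section~\ref{sec:prelim} defines the performance measures and proves the
only lemma. Section~\ref{sec:main} gives the filtering and feedback
limitations, and Section~\ref{sec:concl} sums up.

\section{Linearized Power System Model}
\label{sec:model}
This section recalls the model of \cite[Section~II]{bjork}. Its
assumptions are in force throughout.

\subsection{Swing Equations}
Two undamped machines have inertia $M>0$, rotor angles
$\delta_1,\delta_2$, and load disturbances $d_1,d_2$. They are joined to
a control bus by lossless lines with linearized reactances
\begin{equation}
0\le X_1<X_2,\qquad X_\Sigma=X_1+X_2 ,
\end{equation}
written with an asterisk in \cite{bjork}. At the control bus, active
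power $u$ is injected and the phase angle $\theta$ is measured. The
dynamics are
\begin{equation}
\label{eq:swing}
\begin{aligned}
M\ddot\delta_1&=(\delta_2-\delta_1+X_2u)/X_\Sigma+d_1,\\
M\ddot\delta_2&=(\delta_1-\delta_2+X_1u)/X_\Sigma+d_2,\\
\theta&=(X_2\delta_1+X_1\delta_2+X_1X_2u)/X_\Sigma .
\end{aligned}
\end{equation}
The measurement is $y=\theta$, and the performance variable is the
relative speed $z=\dot\delta_1-\dot\delta_2$.

\subsection{Transfer Functions}
Put $\Omega^2=2/(MX_\Sigma)$ and $\kappa=(X_2-X_1)/X_\Sigma>0$. The sum
and the difference of the swing equations are
\begin{align*}
Ms^2(\delta_1+\delta_2)&=d_1+d_2+u,\\
M(s^2+\Omega^2)(\delta_1-\delta_2)&=d_1-d_2+\kappa u .
\end{align*}
Also $\theta=\frac12(\delta_1+\delta_2)+\frac\kappa2(\delta_1-\delta_2)
+X_1X_2u/X_\Sigma$. With $G_0=1/[Ms^2(s^2+\Omega^2)]$, it follows
that\footnote{The transfer function from $u$ to $z$ is printed with the
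opposite sign in \cite[eq.~(17)]{bjork}. The propositions below use only
$\kappa\ne0$.}
\begin{align}
z&=G_0s^3\,(d_1-d_2+\kappa u),\label{eq:z}\\
y&=G_0\,(N_1d_1+N_2d_2)+G_{yu}u,\label{eq:y}
\end{align}
where
\begin{equation}
\label{eq:N}
N_1=\frac{1+MX_2s^2}{MX_\Sigma},\qquad
N_2=\frac{1+MX_1s^2}{MX_\Sigma},
\end{equation}
and $G_{yu}=\frac12G_0(s^2+\Omega^2+\kappa^2s^2)+X_1X_2/X_\Sigma$.

The zeros of $N_1$ and $N_2$ are imaginary, with moduli
\begin{equation}
|q_1|=1/\sqrt{MX_2}\;<\;|q_2|=1/\sqrt{MX_1}.
\end{equation}
If $X_1=0$, then $N_2$ is constant and we set $|q_2|=\infty$. Denote the
set of frequencies outside the band by
\begin{equation}
W=[0,\infty)\setminus(|q_1|,|q_2|).
\end{equation}
By \eqref{eq:N}, $N_1(j\omega)$ and $N_2(j\omega)$ are real. Both are
positive for $0\le\omega<|q_1|$, and both are negative for
$\omega>|q_2|$.

\subsection{Physical Interpretation}
Outside the band, $d_1$ and $d_2$ reach the sensor with the same phase,
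by \eqref{eq:y}. The controller therefore answers them with the same
phase. But they drive the mode with opposite signs, by \eqref{eq:z}, so
an answer that opposes one of them assists the other. This is the
frequency-domain form of the swing plank picture in
\cite[Section~II-C]{bjork}, and the proof below follows it directly.

\section{Sensor Feedback Limitations}
\label{sec:prelim}
Rational functions are evaluated after canceling common factors, and
their modulus at a pole is $\infty$. A rational function is called
nonzero if it does not vanish identically.

\begin{defi}[Disturbance Response Ratio]
A controller is a feedback law $u=-Ky$ with $K$ rational and $1+G_{yu}K$
nonzero. Let $G_{zd_i}$ and $\T_{zd_i}$ be the open-loop and closed-loop
transfer functions from $d_i$ to $z$. The disturbance response ratios are
\begin{equation}
\R_i=\T_{zd_i}/G_{zd_i},\qquad i=1,2 .
\end{equation}
\end{defi}

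Thus $d_i$ is attenuated at $\omega$ if $|\R_i(j\omega)|<1$ and amplified
if $|\R_i(j\omega)|>1$. The definition admits every proper stabilizing
controller, but neither properness nor stability will be used.

\begin{defi}[Filtering Sensitivity \cite{seron}]
Let $G_{yd_i}$ be the open-loop transfer function from $d_i$ to $y$. An
estimator $\hat z=Fy$ has the filtering sensitivities
\begin{equation}
\Pf_i=1-FG_{yd_i}/G_{zd_i},\qquad i=1,2 .
\end{equation}
\end{defi}

\begin{lemma}[Sign Constraint]
\label{lem:sign}
Let $H$ be a nonzero rational function, and let
\begin{equation}
\rho(\omega)=\max\bigl(|1-N_1H|,\,|1+N_2H|\bigr)\big|_{s=j\omega}.
\end{equation}
Then $\rho(\omega)\ge1$ for all $\omega\in W$, with equality for at most
finitely many $\omega\in W$.
\end{lemma}
\begin{IEEEproof}
Take $\omega\in W$ such that $j\omega$ is not one of the finitely many
zeros and poles of $N_1$, $N_2$, and $H$. At $s=j\omega$, the numbers
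$N_1$ and $N_2$ are real and have the same sign. So $-N_1H$ and $N_2H$
are nonzero and point in opposite directions. One of them, say $w$, has
$\Real w\ge0$, and therefore
\begin{equation}
\label{eq:square}
\rho(\omega)^2\ge|1+w|^2=1+2\Real w+|w|^2>1 .
\end{equation}
At the omitted frequencies $\rho\ge1$, because $\rho$ is continuous with
values in $[0,\infty]$ and $W$ has no isolated points.
\end{IEEEproof}

\section{Power System Sensor Feedback Limitations}
\label{sec:main}
The filtering and feedback limitations correspond to two choices of $H$
in Lemma~\ref{lem:sign}. Neither depends on the other. An example then
settles the boundary case $X_1=0$.

\subsection{Filtering Limitations --- Local Measurement $y=\theta$}
\begin{prop}
\label{prop:filter}
Consider the system \eqref{eq:swing} and an estimator $\hat z=Fy$ with
$F$ rational and nonzero. Then
\begin{equation}
\max\bigl(|\Pf_1(j\omega)|,|\Pf_2(j\omega)|\bigr)\ge1,
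\qquad\omega\in W,
\end{equation}
with equality for at most finitely many $\omega\in W$.
\end{prop}
\begin{IEEEproof}
By \eqref{eq:z} and \eqref{eq:y}, $\Pf_1=1-N_1H$ and $\Pf_2=1+N_2H$ with
$H=F/s^3$. Apply Lemma~\ref{lem:sign}.
\end{IEEEproof}

\subsection{Feedback Limitations --- Local Measurement $y=\theta$}
We now come to the main result. Parts (ii) and (iii) contain
Propositions~4 and~5 of \cite{bjork}, respectively, and part (i) is the
stronger statement behind them.

\begin{prop}
\label{prop:main}
Consider the system \eqref{eq:swing}, with $0\le X_1<X_2$, and any
controller $u=-Ky$. Put
$\rho(\omega)=\max(|\R_1(j\omega)|,|\R_2(j\omega)|)$.
\begin{enumerate}
\item[(i)] If $K$ is nonzero, then $\rho\ge1$ on $W$, with equality at
no more than finitely many points of $W$.
\item[(ii)] If $\omega\ge0$ and $|\R_i(j\omega)|<1$ for $i=1,2$, then
$\omega\in(|q_1|,|q_2|)$.
\item[(iii)] Suppose that $(\wl,\wu)\subset(|q_1|,|q_2|)$ is a nonempty
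interval and
\begin{equation}
\label{eq:hyp}
\int_{\wl}^{\wu}\ln|\R_i(j\omega)|\,d\omega<0,\qquad i=1,2 .
\end{equation}
Then
\begin{equation}
\label{eq:low}
\sup_{0<\omega<\wl}\rho(\omega)>1 .
\end{equation}
If $X_1>0$, then in addition
\begin{equation}
\label{eq:high}
\sup_{\omega>\wu}\rho(\omega)>1 .
\end{equation}
\end{enumerate}
\end{prop}
\begin{IEEEproof}
Inserting \eqref{eq:y} in $u=-Ky$ gives
\begin{equation}
\label{eq:H}
\kappa u=-H\,(N_1d_1+N_2d_2),\qquad H=\frac{\kappa G_0K}{1+G_{yu}K}.
\end{equation}
Hence, by \eqref{eq:z},
\begin{equation}
\label{eq:R}
\R_1=1-N_1H,\qquad \R_2=1+N_2H .
\end{equation}
If $K=0$, then $\R_1=\R_2=1$ and none of the three hypotheses holds.
Otherwise $H$ is nonzero, and Lemma~\ref{lem:sign} gives (i) and hence
(ii). By (i), $\rho>1$ somewhere in $(0,|q_1|)$ and, if $X_1>0$,
somewhere in $(|q_2|,\infty)$. Since $|q_1|\le\wl$ and $\wu\le|q_2|$,
this gives (iii).
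\end{IEEEproof}

The same deduction of (ii) and (iii), started from
Proposition~\ref{prop:filter}, yields \cite[Propositions~2 and~3]{bjork}.
The rest of this section is commentary and is not needed for the proof.

\begin{rem}[Comparison With the Water-Bed Argument]
\label{rem:compare}
Proposition~5 of \cite{bjork} asserts amplification in the ranges
$\omega<\wl$ and $\omega>\wu$. The integral used there shows that
amplification occurs in their union, without saying on which side. That
conclusion follows from \eqref{eq:low} for all $0\le X_1<X_2$. The
stronger reading, with amplification on each side, holds for $X_1>0$ by
\eqref{eq:high} and is false for $X_1=0$ by Example~\ref{ex:boundary}
below. The integral identity itself \cite[eq.~(36)]{bjork}, which for a
stable loop balances the areas under each $\ln|\R_i|$, is neither used
nor reproved here.
\end{rem}

\begin{rem}[Size of the Amplification]
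Let $\T_{ud_i}=-N_iH/\kappa$ be the closed-loop transfer function from
$d_i$ to $u$. Take $s=j\omega$ with $\omega\in W$ and $H(j\omega)$
finite. When the squared moduli of \eqref{eq:R} are averaged with
weights proportional to $N_2$ and $N_1$, the terms linear in $H$ cancel:
\[
\frac{N_2|\R_1|^2+N_1|\R_2|^2}{N_1+N_2}=1+N_1N_2|H|^2 .
\]
The left side is a convex combination, so
\begin{equation}
\rho(\omega)^2\ge1+\kappa^2\,|\T_{ud_1}(j\omega)\,\T_{ud_2}(j\omega)| .
\end{equation}
The amplification is thus bounded below in terms of the control effort
at the same frequency.
\end{rem}

\begin{rem}[Other Signals]
Since $K$ need not be proper, local frequency feedback $y=\dot\theta$ is
covered by replacing $K$ with $sK$. The choice $z=\delta_1-\delta_2$
leaves the ratios $\R_i$ unchanged.
\end{rem}

\subsection{Feedback Limitations --- Measurement at a Machine}
When $X_1=0$, the band is unbounded. The following example shows that
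\eqref{eq:high} can then fail, even for a proper stabilizing controller.

\begin{ex}
\label{ex:boundary}
Let $M=1$, $X_1=0$, and $X_2=2$. Then $\Omega=\kappa=1$,
$N_1=s^2+\frac12$, $N_2=\frac12$, and $G_{yu}=N_1/[s^2(s^2+1)]$. Choose
\[
K=\frac{n}{m}=\frac{-2s^3+18s^2+14s+2}{s^3+7s^2+22s+10}.
\]
The closed-loop characteristic polynomial is
\[
s^2(s^2+1)\,m+\bigl(s^2+\tfrac12\bigr)\,n=(s+1)^7 ,
\]
so the loop is internally stable. By \eqref{eq:H},
$H=n/(s+1)^7=-2s^{-4}+O(s^{-5})$. As $\omega\to\infty$, \eqref{eq:R}
gives
\begin{align*}
\R_1(j\omega)&=1-2\omega^{-2}+O(\omega^{-3}),\\
\R_2(j\omega)&=1-\omega^{-4}+O(\omega^{-5}).
\end{align*}
Both moduli are therefore less than one above some $\omega_0>|q_1|$. Any
interval with $\omega_0<\wl<\wu<\infty$ satisfies \eqref{eq:hyp}, and
neither disturbance is amplified above $\wu$.
\end{ex}

\section{Conclusions}
\label{sec:concl}
For the undamped two-machine model, the sensor feedback limitation of
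\cite{bjork} follows from the closed-loop formula \eqref{eq:R} and the
inequality \eqref{eq:square}. Outside the band between the zeros, any
nonzero controller amplifies one of the two disturbances at all but
finitely many frequencies, whatever it achieves inside the band.

Like the propositions they reprove, these are frequency-domain statements
about a linear model. The loss of synchronism reported in \cite{bjork} is
a simulation result and is not addressed here. The sign test also relies
on $N_1(j\omega)/N_2(j\omega)$ being real. This generally fails once
machine damping or voltage dynamics are added, and integral constraints
remain useful for such models.

\begin{thebibliography}{10}

\bibitem{kundur}
P.~Kundur, \emph{Power System Stability and Control}. New York:
McGraw-Hill, 1994.

\bibitem{trudnowski}
D.~Trudnowski, D.~Kosterev, and J.~Undrill, ``PDCI damping control
analysis for the western North American power system,'' in \emph{Proc.
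IEEE PES General Meeting}, 2013.

\bibitem{bjork}
J.~Bj\"ork, D.~Obradovi\'c, L.~Harnefors, and K.~H. Johansson,
``Influence of sensor feedback limitations on power oscillation damping
and transient stability,'' arXiv:1911.03342.

\bibitem{freudenberg}
J.~S. Freudenberg, C.~V. Hollot, R.~H. Middleton, and V.~Toochinda,
``Fundamental design limitations of the general control configuration,''
\emph{IEEE Trans. Autom. Control}, vol.~48, no.~8, 2003.

\bibitem{bode}
H.~W. Bode, \emph{Network Analysis and Feedback Amplifier Design}.
New York: Van Nostrand, 1945.

\bibitem{seron}
M.~M. Seron, J.~H. Braslavsky, and G.~C. Goodwin, \emph{Fundamental
Limitations in Filtering and Control}. London: Springer, 1997.

\bibitem{wu}
B.-F. Wu and E.~A. Jonckheere, ``A simplified approach to Bode's theorem
for continuous-time and discrete-time systems,'' \emph{IEEE Trans.
Autom. Control}, vol.~37, no.~11, 1992.

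\bibitem{wan}
N.~Wan, D.~Li, L.~Song, and N.~Hovakimyan, ``Simplified analysis on
filtering sensitivity trade-offs in continuous- and discrete-time
systems,'' arXiv:2204.04172, 2022.

\bibitem{feng}
C.~Feng, ``Data center oscillation isolation and grid support:
Fundamental limits and source-selective control,'' arXiv:2610.26812,
2026.

\bibitem{wang}
H.~Wang, Y.~Wu, Y.~Wen, Q.~Liu, J.~Yang, Y.~Yang, M.~U. Afzaal, and
Y.~Liu, ``Feasibility of Pareto-improving damping control of forced
oscillations: The active-power case,'' arXiv:2611.17661, 2026.

\end{thebibliography}

\end{document}
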